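\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Exact range of step sizes and inertia]{The exact range of step sizes and inertia for a preconditioned forward-backward algorithm with a viscosity term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forward-backward splitting finds a zero of the sum of a maximal monotone operator and an $M$-cocoercive operator, and its classical step size limit is $\lambda=2$. Altiparmak and Karahan proposed a preconditioned inertial viscosity version, with a strong convergence theorem for $\lambda\le1$ under a summability condition on the iterates. We determine the exact parameter range of their algorithm. For a relaxation $\alpha\in(0,1)$ and arbitrary inertial parameters in $[0,\theta]$, it converges strongly on every problem, with no summability condition, if and only if
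\[
\lambda\le 2+\frac{2\alpha(1-\alpha)}{2+\alpha}-2(2+\alpha)\frac{\theta(1+\theta)}{(1-\theta)^2}.
\]
Thus the step can be as large as $12-4\sqrt6>2$, although the iteration map then need not be quasi-nonexpansive. We also treat variable relaxations, and give consequences for convex minimization and image restoration.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space. Given monotone operators $A:H\to2^H$ and $B:H\to H$, the monotone inclusion problem asks for a point $x\in H$ with
\begin{equation}\label{prob}
0\in (A+B)(x).
\end{equation}
Variational inequalities, saddle point problems and the regularized least squares problems of imaging all take this form. The basic method for \eqref{prob} is the forward-backward iteration of Lions and Mercier \cite{LM},
\[
x_{n+1}=(I+\lambda A)^{-1}(I-\lambda B)x_n ,
\]
which converges weakly when $A$ is maximal monotone, $B$ is $1/L$-cocoercive, a solution exists and $0<\lambda<2/L$. Following Alvarez and Attouch \cite{AA}, Moudafi and Oliny \cite{MO} added the inertial point $y_n=x_n+\theta_n(x_n-x_{n-1})$. Lorenz and Pock \cite{LP} used a positive definite preconditioner $M$ and studied $x_{n+1}=Jy_n$, where
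\begin{equation}\label{J}
J=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B).
\end{equation}
Dixit et al.\ \cite{Dixit} then proved weak convergence of the normal $S$-iteration
\[
x_{n+1}=J\big((1-\alpha_n)y_n+\alpha_nJy_n\big).
\]

In 2021, Altiparmak and Karahan \cite{AK} appended a viscosity step \cite{Moudafi} with a contraction $f$:
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
x_0,x_1\in H,\\
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=J\big((1-\alpha_n)y_n+\alpha_nJy_n\big),\\
x_{n+1}=\beta_nf(z_n)+(1-\beta_n)Jz_n .
\end{array}\right.
\end{equation}
For $M$-cocoercive $B$, their main theorem asserts strong convergence when $\lambda\in(0,1]$, $\alpha_n\in[a,b]\subset(0,1)$, $0\le\theta_n\le\theta<1$, $\beta_n\to0$, $\sum\beta_n=\infty$ and
\begin{equation}\label{summable}
\sum_{n=1}^\infty\theta_n\nm{x_n-x_{n-1}}_M<\infty .
\end{equation}
The statement in \cite{AK} also requires $\inf\beta_n>0$. This contradicts $\beta_n\to0$, and we read the theorem with that requirement deleted. Condition \eqref{summable} involves the iterates, so it cannot be checked in advance for a constant $\theta_n>0$.

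Larger steps are known for related methods. Bo\c{t}, Csetnek and Meier \cite{BCM} obtained strong convergence for $\lambda\in(0,2]$ with a Tikhonov term and no inertia; see \cite{QPS} for a recent inertial method with Tikhonov and penalty terms. Steps $\lambda\in(2,4)$ are allowed in \cite{BDP,GM}, provided that every application of $J$ is under-relaxed by a factor of at most $2-\lambda/2$. This excludes \eqref{alg}, in which two of the three applications are unrelaxed. The long-step schedules of \cite{BA,Grimmer} are analysed through function values, which problem \eqref{prob} does not have.

Condition \eqref{summable} can also be avoided in the weak convergence theory. For a $\kappa$-averaged map and constant inertia $\theta$, it suffices that $\theta(1+\theta)/(1-\theta)^2<1/\kappa-1$; see \cite{AC,MFP}, and \cite{CP} for a discussion of tightness. If $\kappa$ is computed for the three steps of \eqref{alg} by the composition rule of \cite{CY}, this condition reads
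\begin{equation}\label{known}
\frac{\theta(1+\theta)}{(1-\theta)^2}<\Big(\frac2\nu+\frac{\alpha}{\nu+1-\alpha}\Big)^{-1},\qquad \nu=1-\frac\lambda2>0 .
\end{equation}
The admissible inertia in \eqref{known} shrinks to zero as $\lambda\uparrow2$.

In this paper we find the exact range. Put
\begin{equation}\label{star}
\lambda^*(\alpha,\theta)=2+\frac{2\alpha(1-\alpha)}{2+\alpha}-2(2+\alpha)\frac{\theta(1+\theta)}{(1-\theta)^2}.
\end{equation}
We prove that \eqref{alg}, with $\alpha_n\equiv\alpha$ and arbitrary $\theta_n\in[0,\theta]$, converges strongly on every problem if and only if $\lambda\le\lambda^*(\alpha,\theta)$. Neither \eqref{summable} nor monotonicity of $\{\theta_n\}$ is needed, and the boundary is included. Our condition replaces the right side of \eqref{known} by $(2\nu+\alpha(\nu+1-\alpha))/(2+\alpha)^2$. This number is strictly larger by the Cauchy--Schwarz inequality, and it stays positive beyond $\lambda=2$. The convergence theorem allows variable $\alpha_n$ and contains the theorem of \cite{AK}.

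The main difficulty is that, near the largest step, one pass through the three steps can increase the distance to a solution (Example \ref{ex}). Results on quasi-nonexpansive maps therefore do not apply. We use instead an inequality for the residual $I-J$ at four points taken from two consecutive iterations.

Section 2 collects the tools, including this inequality. Section 3 proves convergence and sharpness. Sections 4 and 5 treat convex minimization and image restoration.

\section{Preliminaries}

Let $M:H\to H$ be bounded, linear, self-adjoint and positive definite. As \eqref{J} presupposes, $M$ is taken to be invertible. Then $\ip xy_M=\ip x{My}$ is an inner product whose norm is equivalent to the original one.

\begin{definition}[\cite{Dixit}]
An operator $B:H\to H$ is \emph{$M$-cocoercive} if $\ip{x-y}{Bx-By}\ge\nm{Bx-By}_{M^{-1}}^2$ for all $x,y\in H$. A map $f:H\to H$ is a \emph{$k$-contraction for the $M$-norm} if $k\in[0,1)$ and $\nm{f(x)-f(y)}_M\le k\nm{x-y}_M$ for all $x,y\in H$.
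\end{definition}

From here to the end of Section 3, all inner products, norms and metric projections are those of $\ip\cdot\cdot_M$, and we omit the subscript. In this inner product, $M^{-1}A$ is maximal monotone if $A$ is maximal monotone in the original one, and $M^{-1}B$ is $1$-cocoercive if $B$ is $M$-cocoercive. We write
\[
R=I-J,\qquad \Omega=(A+B)^{-1}(0).
\]
The next fact is known \cite{BDP,GM}. We include its short proof.

\begin{proposition}\label{coco}
Let $A$ be maximal monotone, $B$ be $M$-cocoercive, $\lambda>0$ and $0<\sigma\le2-\lambda/2$. Then $\Omega=R^{-1}(0)$ and
\begin{equation}\label{R}
2\ip{x-y}{Rx-Ry}\ge\sigma\nm{Rx-Ry}^2\qquad\text{for all }x,y\in H .
\end{equation}
In particular, $I-\sigma R$ is nonexpansive, $R$ is Lipschitz continuous, and $\Omega$ is closed and convex.
\end{proposition}

\begin{proof}
The point $Jx$ is characterized by $Rx-\lambda M^{-1}Bx\in\lambda M^{-1}A(Jx)$, which gives $\Omega=R^{-1}(0)$. Put $d=x-y$, $r=Rx-Ry$ and $v=M^{-1}(Bx-By)$. Monotonicity gives $\ip{r-\lambda v}{d-r}\ge0$, and cocoercivity gives $\ip vd\ge\nm v^2$. Hence
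\[
\ip rd\ge\nm r^2+\lambda\nm v^2-\lambda\ip vr\ge(1-\lambda/4)\nm r^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Demiclosedness, \cite{BC}]\label{demi}
If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
\end{lemma}

\begin{lemma}\label{one}
Let $R$ satisfy \eqref{R}, and let $Rp=0$, $x\in H$ and $t>0$. Put $x^+=x-tRx$ and $v=(Rx-Rx^+)/t$. Then
\begin{enumerate}
\item[(i)] $\nm{x^+-p}^2\le\nm{x-p}^2-t(\sigma-t)\nm{Rx}^2$,
\item[(ii)] $\nm{Rx^+}^2\le\nm{Rx}^2-t(\sigma-t)\nm v^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{R}, $2\ip{x-p}{Rx}\ge\sigma\nm{Rx}^2$ and $2\ip{Rx}v\ge\sigma\nm v^2$. Now expand $\nm{x-p-tRx}^2$ and $\nm{Rx-tv}^2$.
\end{proof}

\begin{lemma}[Lagrange's identity]\label{lag}
For a quadratic form $\Phi$, finitely many vectors $\xi_l$ and real numbers $t_l$,
\[
\Phi\Big(\sum_lt_l\xi_l\Big)=\Big(\sum_lt_l\Big)\sum_lt_l\Phi(\xi_l)-\sum_{l<m}t_lt_m\Phi(\xi_l-\xi_m).
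\]
\end{lemma}

When $t>\sigma$, the last term in Lemma \ref{one}(ii) has the wrong sign. The following lemma, which is the new ingredient, moves the bad terms of two such steps onto a subsequent short step. Its proof adds up \eqref{R} over all six pairs of points with suitable weights, in the spirit of performance estimation \cite{RTBG}.

\begin{lemma}\label{four}
Let $0<\alpha<1$ and $0<\varepsilon\le\min\{\alpha/2,1/9\}$, and let $R$ satisfy \eqref{R} with $\sigma=1-\varepsilon$. Let $1\le t\le1+\varepsilon/2$, $0\le E<1$ and $0\le P_1\le P_2$, and assume that
\begin{equation}\label{flow}
\Big(\frac2{1-E}-\frac{3\varepsilon}\alpha\Big)P_1+\frac{1+\alpha}\alpha P_2\le1 .
\end{equation}
Let $\xi_1,\dots,\xi_4,e\in H$ and $r_i=R\xi_i$ satisfy
\[
\xi_1-\xi_2=r_1,\qquad \xi_2-\xi_3=tr_2+e,\qquad \xi_3-\xi_4=\alpha r_3 .
\]
Put $(t_1,t_2,t_3)=(1,t,\alpha)$ and $v_l=(r_l-r_{l+1})/t_l$. Then some convex combination $\bar v$ of $v_1,v_2,v_3$ satisfies
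\begin{align*}
\nm{r_4}^2-\nm{r_1}^2\le{}&(\varepsilon-P_1)\nm{v_1}^2+\big(t(t-\sigma)+E+P_1-P_2\big)\nm{v_2}^2\\
&+\big(P_2-\alpha(\sigma-\alpha)\big)\nm{v_3}^2+2\ip e{\bar v}-E\nm{\bar v}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Define the weights
\[
Z=\frac{\varepsilon P_1}{\alpha(1+2\alpha)},\qquad X=\frac{P_1-\alpha(1+t)Z}{t-E},\qquad Y=\frac{P_2/\alpha-(1+t)Z}{t^2+E}.
\]
Since $t-1+\varepsilon(1+t)\le4\varepsilon\le2\alpha$, we have $\varepsilon(t-E)X=\alpha Z(1+2\alpha-\varepsilon(1+t))\ge\alpha tZ$. Thus $\varepsilon X\ge\alpha Z$, and in particular $X\ge Z\ge0$. Also $P_2/\alpha\ge Z/\varepsilon\ge9Z\ge(1+t+t^2+E)Z$, so $Y\ge Z$. Using $(1+t)/(t-E)\le2/(1-E)$ and $(t+\alpha)/(t^2+E)\le1+\alpha$, we get
\[
(1+t)X+(t+\alpha)Y-tZ\le\frac{2P_1}{1-E}+\frac{1+\alpha}\alpha P_2-3(1+2\alpha)Z\le1
\]
by \eqref{flow}. Therefore the numbers
\begin{gather*}
\mu_2=1-(1+t)X-(t+\alpha)Y+tZ,\\
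\mu_1=\mu_2+(t+\alpha)(Y-Z),\qquad \mu_3=\mu_2+(1+t)(X-Z)
\end{gather*}
are nonnegative.

Consider the quadratic form $\Phi(r,v)=2\ip rv-\sigma\nm v^2$ on $H\times H$, and put
\[
Q_{ij}=\Phi\Big(\sum_{l=i}^{j-1}t_l(r_l,v_l)\Big),\qquad S_l=t_l\Phi(r_l,v_l)=\frac{Q_{l,l+1}}{t_l},\qquad N_{lm}=\Phi(r_l-r_m,v_l-v_m).
\]
Inequality \eqref{R} for the pair $\xi_i,\xi_j$ says that $Q_{12}\ge0$, $Q_{34}\ge0$, and $Q_{ij}\ge-2\ip e{r_i-r_j}$ when $i\le2<j$. Lemma \ref{lag} gives
\begin{gather*}
Q_{13}=(1+t)(S_1+S_2)-tN_{12},\qquad Q_{24}=(t+\alpha)(S_2+S_3)-t\alpha N_{23},\\
Q_{14}=(1+t+\alpha)(S_1+S_2+S_3)-tN_{12}-t\alpha N_{23}-\alpha N_{13}.
\end{gather*}
Consequently,
\begin{align}
S_1+S_2+S_3={}&\big[(X-Z)Q_{13}+(Y-Z)Q_{24}+ZQ_{14}+\mu_1S_1+\mu_2S_2+\mu_3S_3\big]\notag\\
&+\big[tXN_{12}+t\alpha YN_{23}+\alpha ZN_{13}\big].\label{id}
\end{align}
The first bracket is at least $-2\ip e{\bar v}$, where
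\[
\bar v=Xv_1+\big(t(X+Y-Z)+\mu_2\big)v_2+\alpha Yv_3 .
\]
These three coefficients are nonnegative and add up to one.

For the second bracket, put $\delta_1=\nm{v_1}^2-\nm{v_2}^2$ and $\delta_2=\nm{v_2}^2-\nm{v_3}^2$. From $r_1-r_2=v_1$ and $r_2-r_3=tv_2$ we find
\begin{gather*}
N_{12}=\delta_1+\varepsilon\nm{v_1-v_2}^2,\qquad N_{23}=t\delta_2+(t-\sigma)\nm{v_2-v_3}^2,\\
N_{13}=(1+t)(\delta_1+\delta_2)+\varepsilon\nm{v_1-v_3}^2+t\nm{v_2-v_3}^2-t\nm{v_1-v_2}^2 .
\end{gather*}
The total coefficient of $\nm{v_1-v_2}^2$ is $t(\varepsilon X-\alpha Z)\ge0$. Hence the second bracket is at least
\[
(P_1+EX)\delta_1+(P_2-E\alpha Y)\delta_2\ge P_1\delta_1+P_2\delta_2+E\nm{\bar v}^2-E\nm{v_2}^2,
\]
where we used $\nm{\bar v}^2\le\nm{v_2}^2+X\delta_1-\alpha Y\delta_2$, which holds by convexity. Finally,
$S_l=\nm{r_l}^2-\nm{r_{l+1}}^2+t_l(t_l-\sigma)\nm{v_l}^2$. Substituting this and the two lower bounds into \eqref{id} proves the lemma.
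\end{proof}

\section{Main Results}

We first prove strong convergence of \eqref{alg}, and then show that the range cannot be enlarged.

\begin{theorem}\label{main}
Let $M$ be as in Section 2, let $A$ be maximal monotone and $B$ be $M$-cocoercive with $\Omega\ne\emptyset$, and let $f$ be a $k$-contraction for the $M$-norm. Let $0<a\le b<1$, $\theta\in[0,1)$ and
\begin{equation}\label{range}
0<\lambda\le2+2\min_{\alpha\in[a,b]}\frac{\alpha(1-\alpha)-(2+b)^2c}{2+\alpha},\qquad\text{where } c=\frac{\theta(1+\theta)}{(1-\theta)^2}.
\end{equation}
Let $\{x_n\}$ be generated by \eqref{alg}, and assume that
\begin{enumerate}
\item[(i)] $a\le\alpha_n\le b$,
\item[(ii)] $\beta_n\in[0,1]$, $\beta_n\to0$ and $\sum_{n=1}^\infty\beta_n=\infty$,
\item[(iii)] $0\le\theta_n\le\theta$ or, more generally, $\theta_n\ge0$ and $\sum_{n=1}^\infty\max\{\theta_n-\theta,0\}\nm{x_n-x_{n-1}}<\infty$.
\end{enumerate}
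Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.
\end{theorem}

For $a=b=\alpha$, condition \eqref{range} is $0<\lambda\le\lambda^*(\alpha,\theta)$. For $\theta=0$, condition (iii) is \eqref{summable} and the upper bound in \eqref{range} exceeds $2$, so the theorem of \cite{AK} is a special case.

\begin{proof}
The argument has six steps.

\medskip\noindent\textbf{Step 1: Notation and a reduction.}
Let $\varepsilon$ be the minimum in \eqref{range}, and put $\sigma=1-\varepsilon$ and $q=\theta/(1-\theta)$, so that $c=q(1+2q)$. For all $\alpha\in[a,b]$,
\begin{equation}\label{gamma}
\gamma(\alpha):=\alpha(1-\alpha)-(2+\alpha)\varepsilon=\alpha(\sigma-\alpha)-2\varepsilon\ge(2+b)^2c .
\end{equation}
In particular, $\varepsilon\le\alpha(1-\alpha)/(2+\alpha)\le\min\{\alpha/2,1/9\}$. Thus $0<\sigma\le2-\lambda/2$ and Proposition \ref{coco} applies. The contraction $P_\Omega f$ has a unique fixed point $p$. Since $\lambda>0$, we have $\varepsilon>-1$. Then \eqref{gamma} at $\alpha=b$ gives $(2+b)^2c<2+2b-b^2$, and so $q\le c<1/2$.

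The map $y_n\mapsto x_{n+1}$ in \eqref{alg} is Lipschitz, uniformly in $n$. We keep the sequence $\{x_n\}$, replace $\theta_n$ by $\min\{\theta_n,\theta\}$, and recompute $y_n$ and $z_n$ from it. By (iii), this introduces a summable error. So we may assume that $\theta_n\in[0,\theta]$ and, with $d_n=x_n-x_{n-1}$,
\begin{gather*}
y_n=x_n+\theta_nd_n,\qquad u_n=y_n-\alpha_nRy_n,\qquad z_n=Ju_n,\qquad x_{n+1}=Jz_n+\omega_n,\\
\omega_n=\beta_n\big(f(z_n)-Jz_n\big)+e_n,\qquad \sum_n\nm{e_n}<\infty .
\end{gather*}
Put $G_n=y_n-Jz_n=\alpha_nRy_n+Ru_n+Rz_n$. Then
\begin{equation}\label{d}
d_{n+1}=\theta_nd_n-G_n+\omega_n .
\end{equation}
We also write
\begin{gather*}
\varphi_n=\nm{x_n-p}^2,\qquad v_{n,0}=\frac{Ry_n-Ru_n}{\alpha_n},\qquad v_{n,1}=Ru_n-Rz_n,\\
\rho_n=\nm{d_n}+\nm{Ry_{n-1}}+\nm{Ry_n}+\nm{\omega_n}.
\end{gather*}
The estimates below hold for $n\ge2$, and the constants in $O(\cdot)$ do not depend on $n$. Since $R$ is Lipschitz, the vectors $Rz_{n-1}$, $Ru_n$, $Rz_n$, $G_n$, $d_{n+1}$, $Ry_{n+1}$ and $Ru_{n+1}$ are all $O(\rho_n)$.

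\medskip\noindent\textbf{Step 2: One iteration.}
Let $\varepsilon_+=\max\{\varepsilon,0\}$. We show that
\begin{equation}\label{cycle}
\nm{Jz_n-p}^2+c\nm{G_n}^2\le\nm{y_n-p}^2+\Delta_n,
\end{equation}
where
\[
\Delta_n=\big(\varepsilon_+^2-\tfrac34c\big)\nm{v_{n,1}}^2-\big(4\varepsilon_+^2+ca^3\big)\nm{v_{n,0}}^2 .
\]
Write $\alpha=\alpha_n$, $\ell=2+\alpha$ and $\varepsilon'=\max\{\varepsilon+\ell c,0\}$. By \eqref{gamma}, $\ell\varepsilon'\le\alpha(1-\alpha)$, that is, $\alpha(1-\alpha-\varepsilon')\ge2\varepsilon'$. Lemma \ref{one}(i), used three times, and Lemma \ref{lag} give
\begin{align*}
\nm{Jz_n-p}^2&\le\nm{y_n-p}^2-\alpha(\sigma-\alpha)\nm{Ry_n}^2+\varepsilon\nm{Ru_n}^2+\varepsilon\nm{Rz_n}^2,\\
\nm{G_n}^2&\le\ell\big(\alpha\nm{Ry_n}^2+\nm{Ru_n}^2+\nm{Rz_n}^2\big)-\nm{v_{n,1}}^2-\alpha^3\nm{v_{n,0}}^2 .
\end{align*}
Add $c$ times the second inequality to the first, and then use Lemma \ref{one}(ii):
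\begin{align*}
\nm{Jz_n-p}^2&+c\nm{G_n}^2-\nm{y_n-p}^2\\
&\le\varepsilon'\big(\nm{Ru_n}^2+\nm{Rz_n}^2-2\nm{Ry_n}^2\big)-c\nm{v_{n,1}}^2-c\alpha^3\nm{v_{n,0}}^2\\
&\le(\varepsilon\varepsilon'-c)\nm{v_{n,1}}^2-\big(2\varepsilon'\alpha(\sigma-\alpha)+c\alpha^3\big)\nm{v_{n,0}}^2 .
\end{align*}
If $\varepsilon\le0$, this implies \eqref{cycle}. If $\varepsilon>0$, then $\ell\varepsilon\le1/4$, so $\varepsilon\varepsilon'-c\le\varepsilon^2-\frac34c$. Also $2\varepsilon'\alpha(\sigma-\alpha)\ge4\varepsilon^2$ by \eqref{gamma}, and \eqref{cycle} follows again.

\medskip\noindent\textbf{Step 3: The inertial term.}
We use the weights of Attouch and Cabot \cite{AC}:
\[
q_n=\sum_{i\ge n}\theta_n\theta_{n+1}\cdots\theta_i\in[0,q],\qquad w_n=1+q_{n+1},\qquad\text{so that } q_n=\theta_nw_n .
\]
Put $\bar x_n=x_n+q_nd_n$. By \eqref{d},
\begin{equation}\label{xbar}
\bar x_{n+1}=\bar x_n+w_n(\omega_n-G_n).
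\end{equation}
Define
\[
\Gamma_n=\varphi_n+q_n(\varphi_n-\varphi_{n-1})+c(1+q_n-q)\nm{d_n}^2 .
\]
For every real $t$ we have
\begin{equation}\label{extra}
\nm{x_n+td_n-p}^2=\varphi_n+t(\varphi_n-\varphi_{n-1})+t(1+t)\nm{d_n}^2 .
\end{equation}
The concave function $t\mapsto c(1+t-q)-t(1+2t)$ is nonnegative at $0$ and vanishes at $q$. Hence $\Gamma_n\ge\nm{\bar x_n-p}^2+q_n^2\nm{d_n}^2$. Since $\bar x_n-y_n=\theta_nq_{n+1}d_n$ and $\theta_nq_{n+1}\le q_n/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{coer}
\varphi_n\le2\Gamma_n,\qquad \nm{y_n-p}^2\le\tfrac54\Gamma_n .
\end{equation}

Next, $\varphi_{n+1}\le\nm{Jz_n-p}^2+2\ip{\omega_n}{x_{n+1}-p}$. Together with \eqref{d}, \eqref{cycle} and \eqref{extra}, this yields
\begin{align*}
\varphi_{n+1}-\varphi_n-\theta_n(\varphi_n-\varphi_{n-1})\le{}&\theta_n(1+\theta_n)\nm{d_n}^2-c\nm{d_{n+1}-\theta_nd_n}^2+\Delta_n\\
&+2\ip{\omega_n}{x_{n+1}-p}+O(\rho_n\nm{\omega_n}).
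\end{align*}
Let $\Pi_n$ denote any term of the form $2w_n\ip{\omega_n}{x_{n+1}-p}+O(\rho_n\nm{\omega_n})$. Multiplying by $w_n$, we obtain
\[
\Gamma_{n+1}-\Gamma_n\le\big[(1-c)q_n(1+\theta_n)-c+cq\big]\nm{d_n}^2-cq\nm{d_{n+1}}^2+2cq_n\ip{d_n}{d_{n+1}}+w_n\Delta_n+\Pi_n .
\]
Here $q_n(1+\theta_n)\le q(1+\theta)$ and
\[
2q_n\ip{d_n}{d_{n+1}}\le\frac q2\nm{d_n+d_{n+1}}^2=q\nm{d_n}^2+q\nm{d_{n+1}}^2-\frac q2\nm{d_{n+1}-d_n}^2 .
\]
By the definition of $c$, we have $(1-c)q(1+\theta)-c+2cq=0$. Therefore
\begin{equation}\label{Gamma}
\Gamma_{n+1}\le\Gamma_n-\frac{cq}2\nm{d_{n+1}-d_n}^2+w_n\Delta_n+\Pi_n .
\end{equation}

\medskip\noindent\textbf{Step 4: A Lyapunov function.}
We construct sequences $V_n$ and $D_n\ge0$ and a number $\eta>0$ such that
\begin{gather}
V_n\ge\varphi_n/32,\qquad V_{n+1}=\varphi_{n+1}+O\big(\rho_n\nm{x_{n+1}-p}+\rho_n^2\big),\label{V1}\\
V_{n+1}\le V_n-\eta D_n+\Pi_n .\label{V2}
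\end{gather}

\emph{Case 1: $3c>4\varepsilon_+^2$.} Then $cq>0$ and both coefficients in $\Delta_n$ are negative. By \eqref{coer} and \eqref{Gamma}, we can take
\[
V_n=\Gamma_n,\qquad D_n=\nm{d_{n+1}-d_n}^2+\nm{v_{n,0}}^2+\nm{v_{n,1}}^2 .
\]

\emph{Case 2: $3c\le4\varepsilon_+^2$.} Here $\varepsilon>0$: otherwise $c=0$, and then the minimum in \eqref{range} is positive. Define the constants
\begin{gather*}
s=(2+b)q,\qquad W_0=b(b+s),\qquad W_1=1+b+s,\qquad W_2=s(1+s),\\
W=W_0+W_1+W_2,\qquad E=qW .
\end{gather*}
From $\varepsilon\le1/9$ we get
\begin{equation}\label{small}
q\le c\le\tfrac43\varepsilon^2<\tfrac1{60},\qquad s\le3c\le\tfrac\varepsilon2,\qquad W_1<3,\qquad E\le4c<\tfrac1{15}.
\end{equation}
Expanding in powers of $q$, and then using \eqref{gamma} at $\alpha=b$, we find
\begin{equation}\label{cost}
s(1+s+\varepsilon)+2E=(1+q)(2+b)^2c-q\gamma(b)\le(2+b)^2c=:\gamma_0 .
\end{equation}

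We now regard the inertial term as a lengthening of the step taken from $z_n$. Let $s_0=0$ and $s_n=\theta_{n+1}(s_{n-1}+2+\alpha_n)$. By induction, $0\le s_n\le s$. Put
\[
\zeta_n=-d_{n+1}-(s_{n-1}+2+\alpha_n)Rz_n,\qquad v_{n,2}=\frac{Rz_n-Ry_{n+1}}{1+s_n},\qquad m_n=\frac{1-\theta}W\nm{\zeta_n}.
\]
Then
\begin{equation}\label{long}
z_n-y_{n+1}=(1+s_n)Rz_n+\theta_{n+1}\zeta_n-\omega_n ,
\end{equation}
and \eqref{d} gives
\begin{align*}
\zeta_n&=\theta_n\zeta_{n-1}+s_{n-1}(Rz_{n-1}-Rz_n)+\alpha_n(Ry_n-Rz_n)+(Ru_n-Rz_n)-\omega_n\\
&=\theta_n\zeta_{n-1}+\alpha_n(\alpha_n+s_{n-1})v_{n,0}+(1+\alpha_n+s_{n-1})v_{n,1}+s_{n-1}(1+s_{n-1})v_{n-1,2}-\omega_n .
\end{align*}
Hence
\[
m_n\le\theta m_{n-1}+\frac{1-\theta}W\big(W_0\nm{v_{n,0}}+W_1\nm{v_{n,1}}+W_2\nm{v_{n-1,2}}\big)+\nm{\omega_n}.
\]
Apart from $\nm{\omega_n}$, the right side is a convex combination. Squaring and multiplying by $E/(1-\theta)$, we obtain
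\begin{equation}\label{mem}
Em_n^2+qE(m_n^2-m_{n-1}^2)\le q\big(W_0\nm{v_{n,0}}^2+W_1\nm{v_{n,1}}^2+W_2\nm{v_{n-1,2}}^2\big)+O(\rho_n\nm{\omega_n}).
\end{equation}

For $\kappa\ge0$, set
\[
P_1=\varepsilon+qW_1+\kappa,\qquad P_2=P_1+(1+s)(s+\varepsilon)+E+qW_2+\kappa .
\]
By \eqref{cost} and \eqref{gamma}, for all $\alpha\in[a,b]$,
\begin{equation}\label{P2}
P_2+qW_0\le2\varepsilon+\gamma_0+2\kappa\le\alpha(\sigma-\alpha)+2\kappa .
\end{equation}
We claim that, for $\kappa=0$, condition \eqref{flow} holds strictly at each $\alpha\in[a,b]$. Write $\delta=\varepsilon/\alpha\le1/2$ and $\gamma=\gamma(\alpha)\ge\gamma_0$. By \eqref{small}, $P_1\le\varepsilon+3c<1/6$ and $2/(1-E)\le2+9c$. Also $P_2\le\alpha(\sigma-\alpha)-(\gamma-\gamma_0)$. Thus
\begin{align*}
\Big(\frac2{1-E}-3\delta\Big)P_1&\le(2-3\delta)(\varepsilon+3c)+\tfrac32c,\\
\frac{1+\alpha}\alpha P_2&\le1-\alpha^2-(1+\alpha)\varepsilon-(\gamma-\gamma_0).
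\end{align*}
Now $(2-3\delta)\varepsilon-(1+\alpha)\varepsilon=\delta\gamma-(1-\alpha)\varepsilon^2/\alpha$, and $\delta\gamma-(\gamma-\gamma_0)\le\delta\gamma_0\le9\delta c$. So the left side of \eqref{flow} is at most
\[
1+\tfrac{15}2c-\alpha^2-\frac{1-\alpha}\alpha\varepsilon^2\le1-\varepsilon^2\Big(\frac{\alpha^2}{\varepsilon^2}+\frac1\alpha-11\Big).
\]
We have $\alpha/\varepsilon\ge(2+\alpha)/(1-\alpha)\ge2+3\alpha$, $(2+3\alpha)^2>16\alpha+3$ and $16\alpha+1/\alpha\ge8$. The last bracket is therefore positive, which proves the claim. By compactness, we can fix $\kappa>0$ such that \eqref{flow} holds for all $\alpha\in[a,b]$.

In view of \eqref{long}, Lemma \ref{four} applies to the points $u_n,z_n,y_{n+1},u_{n+1}$, with $t=1+s_n$, $\alpha=\alpha_{n+1}$ and $e=\theta_{n+1}\zeta_n-\omega_n$. Its vectors $v_1,v_2,v_3$ are $v_{n,1},v_{n,2},v_{n+1,0}$. We have $t(t-\sigma)\le(1+s)(s+\varepsilon)$. Since $\theta\nm{\zeta_n}=Em_n$, we also have
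\[
2\ip e{\bar v}-E\nm{\bar v}^2\le Em_n^2+O(\rho_n\nm{\omega_n}).
\]
Put
\[
\Psi_n=\nm{Ru_n}^2+qEm_{n-1}^2+qW_0\nm{v_{n,0}}^2+qW_2\nm{v_{n-1,2}}^2\ge0 .
\]
Adding \eqref{mem} to the conclusion of Lemma \ref{four}, and using the definitions of $P_1,P_2$ and \eqref{P2}, we arrive at
\begin{equation}\label{Psi}
\Psi_{n+1}\le\Psi_n-\kappa\nm{v_{n,1}}^2-\kappa\nm{v_{n,2}}^2+2\kappa\nm{v_{n+1,0}}^2+O(\rho_n\nm{\omega_n}).
\end{equation}
Now define
\[
V_n=\Gamma_n+\frac{3\varepsilon^2}{2\kappa}\Psi_n-3\varepsilon^2\nm{v_{n,0}}^2,\qquad D_n=\nm{v_{n,0}}^2+\nm{v_{n,1}}^2+\nm{v_{n,2}}^2 .
\]
Since $1\le w_n\le5/4$, we have $w_n\Delta_n\le\frac54\varepsilon^2\nm{v_{n,1}}^2-4\varepsilon^2\nm{v_{n,0}}^2$. So \eqref{Gamma} and \eqref{Psi} give \eqref{V2} with $\eta=\varepsilon^2/4$. Finally, $\alpha_n(\sigma-\alpha_n)\ge2\varepsilon$, so both parts of Lemma \ref{one} and \eqref{coer} give
\[
4\varepsilon^2\nm{v_{n,0}}^2\le2\varepsilon\nm{Ry_n}^2\le\nm{y_n-p}^2\le\tfrac54\Gamma_n .
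\]
Hence $V_n\ge\Gamma_n/16\ge\varphi_n/32$. In both cases, the second part of \eqref{V1} follows from the last sentence of Step 1.

\medskip\noindent\textbf{Step 5: Indices at which $V_n$ is nearly maximal.}
By \eqref{V1}, it is enough to show that $V_n\to0$. Suppose instead that $L=\limsup V_n\in(0,\infty]$. Put
\[
\Lambda_n=L\quad\text{if }L<\infty,\qquad \Lambda_n=1+\max_{2\le i\le n}V_i\quad\text{if }L=\infty .
\]
The sequence $\{\Lambda_n\}$ is nondecreasing. By \eqref{V1} and Lipschitz continuity, $\max_{i\le n+1}\nm{x_i-p}$, $\nm{f(z_n)-Jz_n}$ and $\rho_n$ are $O(\sqrt{\Lambda_n})$. Since $\beta_n\to0$, it follows that $\omega_n=o(\sqrt{\Lambda_n})$. For a suitable constant $C$, inequality \eqref{V2} gives
\begin{equation}\label{V3}
V_{n+1}\le V_n-\eta D_n+\beta_nT_n+C\nm{e_n}\sqrt{\Lambda_n},
\end{equation}
where
\[
T_n=2w_n\ip{f(z_n)-Jz_n}{x_{n+1}-p}+C\rho_n\sqrt{\Lambda_n}=O(\Lambda_n).
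\]
Call a sequence of indices $n\to\infty$ \emph{extremal} if $V_{n+1}\ge(1-o(1))\Lambda_n$ along it. We claim that
\begin{equation}\label{claim}
\limsup\frac{T_n}{\Lambda_n}\le-2(1-k)\qquad\text{along every extremal sequence.}
\end{equation}

In the rest of this step, limits are taken along such a sequence. For fixed $j\ge0$ we have $V_{n-j}\le(1+o(1))\Lambda_n$. Summing \eqref{V3} from $n-j$ to $n$ therefore gives $D_{n-j}=o(\Lambda_n)$. We deduce that $\rho_n=o(\sqrt{\Lambda_n})$.

In Case 1, for each fixed $N$ we get $x_{n+1}-x_{n+1-N}=Nd_{n+1}+o(\sqrt{\Lambda_n})$. The left side is $O(\sqrt{\Lambda_n})$ with a constant independent of $N$. Hence $d_{n+1}$, and then every $d_{n-j}$, is $o(\sqrt{\Lambda_n})$. By \eqref{d}, so is $G_{n-j}$. Since $G_{n-j}=(2+\alpha_{n-j})Ry_{n-j}+o(\sqrt{\Lambda_n})$, so is $Ry_{n-j}$.

In Case 2, the vectors $Ry_{n-j}$, $Ru_{n-j}$ and $Rz_{n-j}$ all equal $Ry_n+o(\sqrt{\Lambda_n})$. By \eqref{xbar},
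\[
\bar x_{n+1-N}-\bar x_{n+1}=\Big(\sum_{i=n+1-N}^nw_i(2+\alpha_i)\Big)Ry_n+o(\sqrt{\Lambda_n}),
\]
and the sum is at least $2N$. As before, $Ry_n$, and then every $Ry_{n-j}$ and $G_{n-j}$, is $o(\sqrt{\Lambda_n})$. Now \eqref{d} gives $\nm{d_n}\le\theta^N\nm{d_{n-N}}+o(\sqrt{\Lambda_n})$ for each $N$, so $d_n=o(\sqrt{\Lambda_n})$.

Thus $\rho_n=o(\sqrt{\Lambda_n})$ in both cases. It follows that $x_{n+1}-z_n$, $x_{n+1}-Jz_n$ and $Rx_{n+1}$ are $o(\sqrt{\Lambda_n})$, and that $\varphi_{n+1}\ge(1-o(1))\Lambda_n$ by \eqref{V1}. As $f$ is a $k$-contraction,
\[
T_n\le2w_n\big[-(1-k)\varphi_{n+1}+\ip{f(p)-p}{x_{n+1}-p}\big]+o(\Lambda_n).
\]
If $L=\infty$, the inner product is $O(\sqrt{\Lambda_n})=o(\Lambda_n)$. If $L<\infty$, the points $x_{n+1}$ are bounded, and their weak cluster points lie in $\Omega$ by Lemma \ref{demi} applied to $I-\sigma R$. Since $p=P_\Omega f(p)$, the upper limit of the inner product is then at most $0$. As $1\le w_n\le3/2$, this proves \eqref{claim}.

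\medskip\noindent\textbf{Step 6: Conclusion.}
We adapt an argument of Maing\'e \cite{Mainge}. Put $U_n=V_n-C\sum_{2\le i<n}\nm{e_i}\sqrt{\Lambda_i}$. Then $U_{n+1}\le U_n+\beta_nT_n$ by \eqref{V3}. By \eqref{claim}, no extremal sequence consists of indices with $U_{n+1}>U_n$.

Suppose that $L=\infty$. Then $\max_{2\le i\le n}U_i\ge\Lambda_n-O(\sqrt{\Lambda_n})\to\infty$, so infinitely many $n$ satisfy $U_{n+1}>\max_{2\le i\le n}U_i$. Since $V_{n+1}\ge U_{n+1}$, these indices form an extremal sequence, a contradiction.

Hence $L<\infty$, and $V_n-U_n$ converges. Suppose that $U_{n+1}>U_n$ infinitely often. For large $m$, let $n(m)$ be the largest such index below $m$. Then $n(m)\to\infty$ and $U_m\le U_{n(m)+1}$. If $m$ runs through a subsequence with $V_m\to L$, the indices $n(m)$ form an extremal sequence, again a contradiction.

So $\{U_n\}$ is eventually nonincreasing. Then $V_n\to L$, and the whole sequence of indices is extremal. By \eqref{claim}, $U_{n+1}\le U_n-(1-k)L\beta_n$ for large $n$. This is impossible, since $\{U_n\}$ is bounded and $\sum\beta_n=\infty$. Therefore $V_n\to0$ and $x_n\to p$.
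\end{proof}

To show sharpness, we test the algorithm on multiplications by complex numbers, a standard device for averaged operators (see \cite{HRY}).

\begin{theorem}\label{sharp}
Let $\alpha\in(0,1)$, $\theta\in[0,1)$ and $\lambda>\max\{0,\lambda^*(\alpha,\theta)\}$. Take $H=\mathbb R^2$, $M=I$, $f=0$, $\alpha_n\equiv\alpha$ and $\theta_n\equiv\theta$. There are a linear maximal monotone $A$ and a linear $M$-cocoercive $B$ with $\Omega=\{0\}$ such that, for every $\{\beta_n\}\subset[0,1)$ with $\beta_n\to0$, the sequence \eqref{alg} is unbounded for some $x_0,x_1$.
\end{theorem}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. For small $\tau>0$, let $A$ and $B$ be the multiplications by
\[
A=i\tau\Big(\frac1\lambda-\frac12\Big),\qquad B=\frac{i\tau}{2+i\tau}.
\]
Since $\operatorname{Re}A=0$ and $\operatorname{Re}B=|B|^2>0$, they have the stated properties. Moreover,
\[
R=\frac{\lambda(A+B)}{1+\lambda A}=i\tau+\Big(1-\frac\lambda4\Big)\tau^2+O(\tau^3).
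\]
The algorithm reads
\begin{equation}\label{lin}
x_{n+1}=(1-\beta_n)\chi\big((1+\theta)x_n-\theta x_{n-1}\big),\qquad \chi=(1-R)^2(1-\alpha R),
\end{equation}
and
\[
\log\chi=-i(2+\alpha)\tau-\tfrac12\big[\alpha(1-\alpha)+(2+\alpha)(1-\lambda/2)\big]\tau^2+O(\tau^3).
\]
By the inverse function theorem, there is $\nu=O(\tau)$ with
\[
\log\chi=2\nu-\log\big((1+\theta)e^\nu-\theta\big)=(1-\theta)\nu+\tfrac12\theta(1+\theta)\nu^2+O(\nu^3).
\]
Then $\nu=-i(2+\alpha)\tau/(1-\theta)+O(\tau^2)$, and taking real parts gives
\[
(1-\theta)\operatorname{Re}\nu=\frac{2+\alpha}4\big(\lambda-\lambda^*(\alpha,\theta)\big)\tau^2+O(\tau^3).
\]
The number $e^\nu$ is a fixed point of $F(t)=\chi(1+\theta-\theta/t)$, and $F'(e^\nu)\to\theta$ as $\tau\to0$. Fix $\tau$ so small that $|e^\nu|>1$ and $|F'(e^\nu)|<1$. Then $F$ maps a small closed disc $\mathcal D\subset\{|t|>1\}$ centred at $e^\nu$ into its interior. So there is $n_0$ such that $(1-\beta_n)F$ maps $\mathcal D$ into itself for all $n\ge n_0$.

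If $\theta>0$, we can solve \eqref{lin} backwards and choose $x_0,x_1$ so that $x_{n_0-1}=1$ and $x_{n_0}=e^\nu$. Then $x_{n+1}/x_n=(1-\beta_n)F(x_n/x_{n-1})\in\mathcal D$ for all $n\ge n_0$, and $|x_n|\to\infty$. If $\theta=0$, then $|\chi|=|e^\nu|>1$ and any $x_1\ne0$ will do.
\end{proof}

Theorems \ref{main} and \ref{sharp} together give the following characterization.

\begin{corollary}\label{iff}
Let $\alpha_n\equiv\alpha\in(0,1)$, $\theta\in[0,1)$ and $\lambda>0$. Let $\{\beta_n\}\subset[0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] algorithm \eqref{alg} converges strongly for all $H,M,A,B,f$ as in Theorem \ref{main}, all $\{\theta_n\}\subset[0,\theta]$ and all $x_0,x_1\in H$;
\item[(ii)] $\lambda\le\lambda^*(\alpha,\theta)$.
\end{enumerate}
The largest admissible step is $\lambda^*(\sqrt6-2,0)=12-4\sqrt6=2.202\ldots$
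\end{corollary}

\begin{remark}
Suppose that $\alpha_n$ may vary freely in $[a,b]$. By Theorem \ref{sharp}, the condition $\lambda\le\min_{\alpha\in[a,b]}\lambda^*(\alpha,\theta)$ is necessary. For $\theta=0$ it coincides with \eqref{range}. It is also sufficient when $\theta>0$ and $\lambda\le2$. Indeed, with $\varepsilon=\lambda/2-1$ in the proof of Theorem \ref{main}, only Case 1 occurs, and there \eqref{gamma} is used only in the form $\gamma(\alpha)\ge(2+\alpha)^2c$. When $a<b$, $\theta>0$ and $\lambda>2$ hold together, we have proved only that \eqref{range} is sufficient.
\end{remark}

\begin{example}\label{ex}
The map $J^2((1-\alpha)I+\alpha J)$ need not be quasi-nonexpansive in the range of Corollary \ref{iff}. Take $H=\mathbb R^2$, $M=I$, $A=0$, $\alpha=1/2$ and $\lambda=\lambda^*(1/2,0)=11/5$. Then $R=\lambda B$, and $B$ is $M$-cocoercive exactly when $R$ satisfies \eqref{R} with $\sigma=10/11$. Let
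\[
(t_0,t_1,t_2)=(1,\,0.999,\,-1.19),\qquad (\xi_0,\xi_1,\xi_2)=(0,\,-0.5,\,-1.499),
\]
and, for large $N$, put
\[
r_i=\Big(t_i,\ \frac{\frac5{11}t_i^2-\xi_it_i+10^{-3}}N\Big),\qquad p=(0,-N),\quad y=(0,0),\quad u=y-\tfrac12r_0,\quad z=u-r_1 .
\]
Prescribe $Rp=0$, $Ry=r_0$, $Ru=r_1$ and $Rz=r_2$. For large $N$, \eqref{R} holds for pairs among $y,u,z$, because all slopes $(t_i-t_j)/(\xi_i-\xi_j)$ lie in $(0,11/5)$. It also holds for pairs containing $p$, where the difference of the two sides tends to $0.002$. Kirszbraun's theorem, applied to $I-\sigma R$, extends $R$ to $\mathbb R^2$ with \eqref{R} preserved. As $N\to\infty$,
\[
\nm{Jz-p}^2-\nm{y-p}^2\to-\tfrac9{44}t_0^2+\tfrac1{11}(t_1^2+t_2^2)-0.005>0.009 .
\]
\end{example}

\section{Application to Convex Minimization Problem}

We return to the original norm of $H$ and consider
\begin{equation}\label{min}
\min_{x\in H}\{h(x)+g(x)\},
\end{equation}
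where $h:H\to\mathbb R$ is convex with $L_h$-Lipschitz gradient, $L_h>0$, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The minimizers are the zeros of $\partial g+\nabla h$, and $\partial g$ is maximal monotone. By the Baillon--Haddad theorem \cite{BC}, $\nabla h$ is $1/L_h$-cocoercive, that is, $M$-cocoercive for $M=L_hI$. With $A=\partial g$ and $B=\nabla h$, the map \eqref{J} becomes
\begin{equation}\label{prox}
J=\operatorname{prox}_{(\lambda/L_h)g}\circ\Big(I-\frac\lambda{L_h}\nabla h\Big).
\end{equation}
Since the $M$-norm is a multiple of the original norm, Theorem \ref{main} gives the following.

\begin{corollary}\label{cmin}
Suppose that the solution set $\Omega$ of \eqref{min} is nonempty, and let $f$ be a contraction on $H$. If the parameters satisfy \eqref{range} and conditions \textup{(i)--(iii)} of Theorem \ref{main}, then the sequence generated by \eqref{alg} and \eqref{prox} converges strongly to the minimizer $p=P_\Omega f(p)$.
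\end{corollary}

The operator $B$ in Theorem \ref{sharp} is not a gradient, so we do not claim that this range is maximal for \eqref{min}.

\section{Applications to Image Restoration Problem}

Let $v\in\mathbb R^m$ be a noisy observation of an image under a nonzero linear blur $K:\mathbb R^d\to\mathbb R^m$. The restoration model of \cite{AK} is
\begin{equation}\label{lasso}
\min_{x\in\mathbb R^d}\Big\{\frac12\nm{Kx-v}^2+\rho\nm x_1\Big\},\qquad\rho>0 .
\end{equation}
This is \eqref{min} with $L_h=\nm K^2$, and it has a solution because the objective is coercive. For $f(x)=kx$ with $0\le k<1$, the equation $p=P_\Omega f(p)$ says that $\ip p{x-p}\ge0$ for all $x\in\Omega$. So, under the conditions of Corollary \ref{cmin}, the algorithm converges to the solution of \eqref{lasso} of least Euclidean norm. Table \ref{tab} lists the guaranteed steps for $\alpha_n\equiv1/2$.

\begin{table}[htbp]
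\begin{center}
\begin{tabular}{cccccc}
\hline
$\theta$ & $0$ & $0.02$ & $0.05$ & $0.10$ & $0.15$\\ \hline
$\lambda^*(1/2,\theta)$ & $2.200$ & $2.093$ & $1.909$ & $1.520$ & $1.006$\\ \hline
\end{tabular}
\end{center}
\caption{Values of \eqref{star} for $\alpha=1/2$, rounded down}\label{tab}
\end{table}

The cameraman experiment of \cite{AK} uses $\alpha_n=1/2$, $\theta_n=1/10$, $\beta_n=1/(10n)$, $\lambda=0.99$ and $f(x)=0.99x$. Condition \eqref{summable} is not verified there. Corollary \ref{cmin} proves convergence for these parameters, for every blur and every observation, and allows $\lambda$ to be raised to $1.52$. The mountain experiment uses $\theta_n=1/2$, for which our theorem still needs the summability condition in (iii). We report no new experiments and make no claim about speed.

\section{Conclusion}

For constant relaxation $\alpha$, algorithm \eqref{alg} converges strongly on all problems, and for all inertial parameters in $[0,\theta]$, exactly when $\lambda\le\lambda^*(\alpha,\theta)$. In this range the summability hypothesis of \cite{AK} is unnecessary. For small inertia the admissible step is more than twice the one in \cite{AK} and exceeds the classical limit $2$, although the iteration map may fail to be quasi-nonexpansive. We leave open the exact range for the narrower class of convex minimization problems.

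\end{document}
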